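# Optimal estimation of $\mu^T\Sigma^{-1}\mu$ in high dimension without a fourth moment

Claude

*Autonomous unpublished manuscript*

**Abstract.** The functional $\theta=\mu^T\Sigma^{-1}\mu$ is the squared maximal Sharpe ratio of $p$ assets. We ask how dimension and tail weight combine when $\theta$ is estimated from $n$ observations with only $q\in(2,4)$ moments, and no structure is imposed on $\mu$ or $\Sigma$. With $\beta=1-2/q$, the minimax risk over $\theta\le\tau$ is of order
$$\tau\wedge\Big\{\frac{\sqrt p}{n}+\sqrt{\frac\tau n}+\tau^{1-2\beta}\Big(\tau+\frac pn\Big)^{2\beta}n^{-\beta}\Big\}.$$
We prove this for $p\le cn$ when $q\ge3$, and for $p\le n/\log^7n$ when $q<3$. For fixed $\tau$ it is the rate for a single asset. The conclusion changes if the moment bound is relaxed to a power-law tail bound of the same index. For $3<q<4$ and $p/n\to\gamma$, the minimax exponent then falls below $\beta$ by an amount of order $\gamma^{q/2-1}$.

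## 1 Introduction

The functional $\theta=\mu^T\Sigma^{-1}\mu$ measures the best achievable performance in portfolio selection and in linear discrimination. Its plug-in estimate is badly biased when $p$ is comparable to $n$, and the bias depends on the shape of the distribution (El Karoui, 2010). Fan, Weng and Zhou (2019) developed the minimax theory. Without sparsity, they obtained the rate $\sqrt p/n+(\tau+\sqrt\tau)/\sqrt n$ for Gaussian data with $\limsup p/n<1$, and for sub-Gaussian data with $p=O(n^\alpha)$, $\alpha<1$. They also discussed the sparse problem under four moments.

Higher-order bias correction has a large literature (Robins et al., 2008; Kong and Valiant, 2018; Koltchinskii, 2021). The closest result to ours is that of Chang and Kuchibhotla (2026), who estimate bilinear forms of $\Sigma^{-1}$ at rate $n^{-1/2}$ under four moments when $p\log^2n=o(n)$. Hong, Li and Pan (2026) estimate $\theta$ consistently for $p\asymp n$, assuming four moments and concentration of quadratic forms. Lu (2026) finds the minimax exponent for a regression coefficient when $p>n$, with independent design entries that have all moments.

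Daily stock returns, however, appear to have a tail index near three (Gopikrishnan et al., 1998; Cont, 2001). With $q<4$ moments, even one variance can be estimated only at rate $n^{-\beta}$, where $\beta=1-2/q$ (Devroye et al., 2016). Bias corrections multiply many heavy-tailed observations together, so one might expect the two difficulties to compound. This leads to our question: *under heavy tails, is the Sharpe ratio of many assets harder to estimate than that of one?*

The answer has three parts.

1. Under a $q$th moment bound and a signal of constant size, it is not harder. For $q\ge3$ this holds up to an aspect ratio $p/n$ that we determine within a constant factor.
2. For weak signals, the optimal rate contains a new term that can exceed the sum of the Gaussian rate and the single-asset rate.
3. Under a power-law tail bound, every positive aspect ratio lowers the exponent of $n$.

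Our estimator starts from the Neumann-series U-statistics used in the works above. It discards a term when the *product* of the sizes of its observations is too large. This resembles the hyperbolic truncation of Robins et al. (2008, 2017), which acts on basis indices. The analysis compares a generating function on two circles in the complex plane. Lu (2026) uses a related extrapolation in the spectral variable.

Section 2 sets up the problem, Section 3 gives the estimator and the results, and Section 4 contains the proofs.

**Notation.** We write $|v|$ for the Euclidean norm of a real or complex vector, and $\|B\|$ and $\|B\|_F$ for the spectral and Frobenius norms. The transpose $v^T$ involves no conjugation. For a sample of size $M$, $\mathbb U_Mh$ is the average of $h(z_{i_1},\dots,z_{i_j})$ over the $(M)_j=M(M-1)\cdots(M-j+1)$ ordered tuples of distinct indices. Unless stated otherwise, constants in $\lesssim$ and $\asymp$ depend only on $q$ and the moment constant $A$.

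## 2 Preliminaries and examples

Let $x_1,\dots,x_n$ be independent copies of $x=\mu+\Sigma^{1/2}y\in\mathbb R^p$, where $\Sigma\succ0$, $\mathbb Ey=0$ and $\mathbb Eyy^T=I$. The coordinates of $y$ may be dependent. Throughout,
$$2<q<4,\qquad r=q/2,\qquad \beta=1-1/r,\qquad A\ge100,\qquad p\le n.$$
We consider two classes of distributions:
$$\mathcal P_q(A,\tau)=\{\theta\le\tau,\ \ \mathbb E|u^Ty|^q\le A\text{ for all unit }u\},$$
$$\mathcal W_q(A,\tau)=\{\theta\le\tau,\ \ \mathbb P(|u^Ty|>t)\le At^{-q}\text{ for all unit }u\text{ and }t>0\}.$$
The first is contained in the second. The minimax risk of a class is $\mathcal R(\mathcal P)=\inf_{\hat\theta}\sup_{\mathcal P}\mathbb E|\hat\theta-\theta|$. Our upper bounds need no condition on the spectrum of $\Sigma$, while our lower bounds use only laws with $I\preceq\Sigma\preceq3I$.

### 2.1 Portfolio selection

For excess returns $x$, we have $\theta=\max_w(w^T\mu)^2/w^T\Sigma w$. The two classes restrict the tails of every standardized portfolio return. The multivariate Student law with $q$ degrees of freedom lies in $\mathcal W_q$ but not in $\mathcal P_q$. Since daily Sharpe ratios are small, the range $\tau\ll p/n$ is of practical interest.

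### 2.2 Discriminant analysis

Take independent samples $\{x_i\}$ and $\{x_i'\}$ of equal size with a common covariance. The vectors $(x_i-x_i')/\sqrt2$ have $\theta$ equal to half the squared Mahalanobis distance, and moment constant at most $4A$. Our upper bounds therefore apply to that distance.

## 3 Minimax estimation of the functional

Put $\sigma^2=\tau+p/n$ and
$$\psi_0=\tau\Big(\frac{\sigma^4}{n\tau^2}\Big)^{\beta},\qquad \psi=\frac{\sqrt p}n+\sqrt{\frac\tau n}+\psi_0 .$$

### 3.1 Optimal estimation with at least three moments

The tuning parameters are
$$N=\lfloor n/8\rfloor,\quad L=(10^4A)^{1/(r-1)},\quad K=\lceil\log_2n\rceil,\quad J=0\vee\big\lfloor r^{-1}\log_2(n\tau^2/\sigma^4)\big\rfloor .$$
A *difference* is a vector $(x-x')/\sqrt2$ formed from two observations not used elsewhere.

We first whiten the data roughly. From $N$ differences $d_i$, form $f(u)=N^{-1}\sum_i\{(u^Td_i)^2\wedge L\}$. Let $\hat\Sigma$ be the first rational positive definite matrix, in a fixed enumeration, such that $|f(u)-1|\le0.02$ whenever $u^T\hat\Sigma u=1$. If there is none, let $\hat\Sigma=I$. Truncated quadratic forms of this kind are standard in robust covariance estimation; see Abdalla and Zhivotovskiy (2022).

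Multiply all remaining observations by $\hat\Sigma^{-1/2}$. Their mean $m$ and covariance $\Gamma$ satisfy $\theta=m^T\Gamma^{-1}m$. From them take $N$ differences $z_1,\dots,z_N$, and two further groups of $N$ observations with sample means $\hat m_1,\hat m_2$.

We estimate the terms of $\Gamma^{-1}=\sum_k(I-\Gamma)^k$ as follows. Let $B_1,\dots,B_K$ be matrices with
$$B_l\succeq I/(Lp),\qquad \operatorname{tr}B_l\le2/L. \tag{3.1}$$
In this subsection $B_l=I/(Lp)$. The *level* of $z$ in position $l$ is $\ell_l(z)=\lfloor\log_2(1\vee z^TB_lz)\rfloor$. With an indeterminate $\zeta$, define
$$w_l(z)=\zeta^{\ell_l(z)}\mathbf 1\{\ell_l(z)\le J\},\qquad Y_l(z)=I-w_l(z)zz^T,$$
$$U_k(\zeta)=\mathbb U_N[Y_1(z_1)\cdots Y_k(z_k)],\qquad \hat F(\zeta)=\sum_{k=0}^K\hat m_1^TU_k(\zeta)\hat m_2,$$
where $U_0=I$. For a polynomial in $\zeta$, let $\mathcal T$ denote the sum of its coefficients of degree at most $J$. Our estimator is
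$$\hat\theta=0\vee(\mathcal T\hat F\wedge\tau). \tag{3.2}$$
A product of observations is thus retained exactly when their levels add up to at most $J$. One very large observation may be kept in the company of small ones, while two moderately large ones are dropped when they occur together.

**Theorem 1.** *There is an absolute constant $c_0>0$ such that, if $3\le q<4$ and $p\le c_0A^{-2/(q-2)}n$, then*
$$\sup_{\mathcal P_q(A,\tau)}\mathbb E|\hat\theta-\theta|\lesssim\tau\wedge\psi .$$

**Theorem 2.** *For all $2<q<4$ and $p\le n$, we have $\mathcal R(\mathcal P_q(A,\tau))\gtrsim\tau\wedge\psi$.*

### 3.2 Extension to fewer than three moments

For $q<3$ we let the levels depend on direction as well as length. Put
$$R_-=2^{r/2-1}<1,\qquad R_+=2^{r-1}>1,$$
and write $\langle\cdot\rangle_\pm$ for the average over the circle $|\zeta|=R_\pm$.

Divide the $2N$ unused whitened observations into $4K^2$ blocks. Each block supplies $M_0=\lfloor N/(6K^2)\rfloor$ differences and an independent mean $\hat m$ of $M_0$ observations. Suppose $B_1,\dots,B_{l-1}$ have been chosen. On each of $4K$ fresh blocks, indexed by $g$, compute $\hat u_g(\zeta)=U_{l-1}(\zeta)^T\hat m$ from that block alone. Then set, with $0/0=0$,
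$$\hat P_l=\sum_g\langle\operatorname{Re}\hat u_g\hat u_g^*\rangle_-,\qquad B_l=\frac1L\Big(\frac Ip+\frac{\hat P_l}{\operatorname{tr}\hat P_l}\Big). \tag{3.3}$$

**Theorem 3.** *If $2<q<4$ and $p\le n/\log^7n$, the estimator (3.2) with the matrices (3.3) satisfies the bound of Theorem 1.*

**Corollary 1.** *Under the conditions of Theorem 1 or Theorem 3,*
$$\mathcal R(\mathcal P_q(A,\tau))\asymp\tau\wedge\Big\{\frac{\sqrt p}{n}+\sqrt{\frac\tau n}+\tau^{1-2\beta}\Big(\tau+\frac pn\Big)^{2\beta}n^{-\beta}\Big\}.$$

**Remark 1.** For $\tau\asymp1$ the rate is $n^{-\beta}$ throughout the stated range of $p$. Formally setting $\beta=1/2$ returns the dense rate of Fan, Weng and Zhou (2019).

**Remark 2.** Tails and dimension interact when $\tau\ll p/n$. Take $q=3$, $p\asymp n$ and $\tau=n^{-1/4}$. The Gaussian rate is $n^{-1/2}$ and the heavy-tailed rate for one asset is $n^{-7/12}$. The minimax rate is $n^{-5/12}$, slower than both.

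### 3.3 Power-law tails

**Theorem 4.** *Fix $q,A,\tau$ and let $p/n\to\gamma\in(0,1]$. There are positive constants $c_1,c_2$ depending only on $q$, and $c_3$ depending only on $q$ and $A$, such that for all large $n$:*

*(a) $\mathcal R\big(\mathcal W_q(A,\tau)\cap\mathcal P_q(c_2\gamma^{1-q/2},\tau)\big)\ge n^{-\beta+c_1\gamma^{q/2-1}}$;*

*(b) if $q>3$, then $\mathcal R(\mathcal W_q(A,\tau))\le n^{-\beta+c_3\gamma^{q/2-1}}$.*

**Remark 3.** For one asset, $\mathcal P_q$ and $\mathcal W_q$ have the same exponent $\beta$. At small positive aspect ratios and $3<q<4$, their exponents differ by an amount of order $\gamma^{q/2-1}$. A power law can saturate its tail bound at many dyadic scales at once, and the lower bound exploits the exponentially many ways of writing $J$ as a sum of levels.

**Remark 4.** By part (a), the rate $n^{-\beta}$ fails polynomially over $\mathcal P_q(A,\tau)$ once $\gamma\ge(c_2/A)^{2/(q-2)}$. The dimension condition in Theorem 1 is therefore sharp up to a factor depending only on $q$.

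**Remark 5.** For $q<3$, the upper bound in the range $n/\log^7n<p\le cn$ remains open, and so does Theorem 4(b) for $q\le3$. The estimator uses $(q,A,\tau)$, and we make no claim of computational efficiency.

## 4 Proof of the main results

Section 4.1 gives four lemmas. Sections 4.2 and 4.3 prove Theorems 1 and 3, and Sections 4.4 and 4.5 prove Theorems 2 and 4. Section 4.6 lists the standard facts used.

In Sections 4.1–4.3 we assume that $n\tau^2\ge\sigma^4$ and that $n$ exceeds a constant depending on $q$ and $A$. Otherwise $\psi_0\gtrsim\tau$, and the upper bounds are trivial. We then have $2^J\le n$ and
$$\tau R_+^{-J}\lesssim\psi_0,\qquad R_-^{-J}\sigma^2/\sqrt n\le\psi_0,\qquad\tau n^{-\beta}\le\psi_0. \tag{4.1}$$

### 4.1 Technical lemmas

**Lemma 1.** *If $Lp/N$ is below a suitable absolute constant, then $\|\Gamma-I\|\le0.03$ with probability at least $1-e^{-cN/L^2}$.*

*Proof.* Consider $u$ with $u^T\Sigma u\le2$. Since $\mathbb E|u^Td|^q\le16A$,
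$$|\mathbb Ef(u)-u^T\Sigma u|\le16AL^{1-r}=0.0016.$$
The map $t\mapsto t^2\wedge L$ is $2\sqrt L$-Lipschitz, so Fact A gives $\mathbb E\sup_u|f-\mathbb Ef|\le12\sqrt{Lp/N}$. By the concentration part of Fact A, with the stated probability $|f(u)-u^T\Sigma u|\le0.01$ for all such $u$.

On this event, every rational matrix close enough to $\Sigma$ qualifies as $\hat\Sigma$. If $u^T\hat\Sigma u=1$, then $u^T\Sigma u\le2$, because $f$ is nondecreasing along rays. Hence $|u^T\Sigma u-1|\le0.03$. ∎

The exceptional event adds at most $\tau e^{-cN/L^2}\lesssim\psi_0$ to the risk. From now on we condition on a pilot outside it. Then $|m|^2\le2\tau$, and $\mathbb E|u^Tz|^q\le a:=5A$ for real unit $u$. For $B,B'\succeq0$, the inequalities of Minkowski and Hölder give
$$\|z^TBz\|_{L_r}\le a^{1/r}\operatorname{tr}B,\qquad \mathbb E(z^TBz)^{r-1}z^TB'z\le a(\operatorname{tr}B)^{r-1}\operatorname{tr}B'. \tag{4.2}$$
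This covers $|u^Tz|^2$ for complex $u$, by taking $B=\operatorname{Re}uu^*$.

In the next three lemmas, the $B_l$ are fixed matrices satisfying (3.1). Put $D_l=\mathbb EY_l(z)$, $\Delta_l=Y_l-D_l$ and $\eta=1/20$. All these matrices are symmetric.

**Lemma 2.** *(i) If $|\zeta|\le R_+$, then $\|D_l(\zeta)\|\le\eta$. Moreover, $\|D_l(1)-(I-\Gamma)\|\le R_+^{-J}$.*

*(ii) If $|\zeta|=R_-$, then*
$$|w_l(z)|^2\le1\wedge2(z^TB_lz)^{r-2}\le\omega(z):=1\wedge2(|z|^2/Lp)^{r-2}.$$
*For unit $u$, we have $\mathbb E\omega|z|^2|u^Tz|^2\le Lp$ and $\mathbb E\omega|u^Tz|^4\le Lp^{2-r}$.*

*Proof.* Let $s=z^TB_lz$. For (i), note that $|w_l-1|\le2s^{r-1}$ and $\mathbf 1\{\ell_l>J\}\le R_+^{-J}s^{r-1}$. By (4.2), $\|\mathbb Es^{r-1}zz^T\|\le a(2/L)^{r-1}\le10^{-3}$, and both claims follow.

In (ii), the bound on $w_l$ follows from $2^{\ell_l}\ge s/2$. The two moment bounds follow from (4.2), from $|u^Tz|^4\le|z|^{4-2r}|u^Tz|^{2r}$, and from $2aL^{2-r}\le L$. ∎

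**Lemma 3.** *Let $h$ be a square-integrable vector-valued kernel of $j$ arguments, with mean zero in each. Single out $t$ arguments. Let $h'$ be the U-average of $h$ over the others, computed from an independent sample of size $M-t$. Then*
$$\mathbb E|\mathbb U_Mh|^2\le\frac{(j)_t}{(M)_t}\,\mathbb E|h'|^2 .$$

*Proof.* Write $(M)_t\mathbb U_Mh=\sum_{\mathbf i}F_{\mathbf i}$, where $\mathbf i$ lists the indices in the chosen positions. Each $F_{\mathbf i}$ has the law of $h'$. Split $F_{\mathbf i}$ according to the full set of $j$ indices used. Terms with different sets are orthogonal, and each set arises from $(j)_t$ choices of $\mathbf i$. The Cauchy–Schwarz inequality gives $\mathbb E|\sum F_{\mathbf i}|^2\le(j)_t\sum\mathbb E|F_{\mathbf i}|^2$. ∎

The next lemma removes the factor $j!$ from the usual variance bound. Its proof evaluates a graph sum by composing operators, in the manner of Mingo and Speicher (2012). Put $\bar p=p\vee\sqrt n$.

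**Lemma 4.** *There is a constant $C_1$, depending only on $r$ and bounded over $r\ge3/2$, with the following property. Let $|\zeta|=R_-$, $M\ge4K$ and $\rho_M^2=C_1L\bar p/M$. Take a product, in any order, of $i$ factors of type $D_l$ and $j\le K$ factors of type $\Delta_l$, each of the latter with its own argument. Let $Q$ be its U-average over $M$, $M-1$ or $M-2$ observations. Then*
$$\mathbb E|Qv|^2\le\rho_M^{2j}\eta^{2i}|v|^2\qquad\text{for all }v\in\mathbb C^p .$$

*Proof.* Divide each $D_l$ by $\eta$, take $|v|=1$, and let $H(z_1,\dots,z_j)$ be the product applied to $v$. Since $H$ has mean zero in each argument,
$$\mathbb E|\mathbb UH|^2\le(2/M)^j\sum_{\pi\in S_j}|g_\pi|,\qquad g_\pi=\mathbb E\,H(z_1,\dots,z_j)^*H(z_{\pi(1)},\dots,z_{\pi(j)}).$$
By Lemma 2, $\mathbb E|\Delta_l(z)u|^2\le Lp|u|^2$. Therefore $|g_\pi|\le(L\bar p)^j$.

We improve this for permutations with many turns. A *turn* of $\pi$ is an interior local extremum of the sequence $0,\pi(1),\dots,\pi(j),j+1$.

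Expand the inner product in $g_\pi$ over the $p$ coordinate vectors $e_c$. Each term is a tensor contraction on the vertices $0,\dots,j+1$. Its edges form two paths: the increasing path and the sequence above. Vertex $0$ carries $\bar v\otimes v$, vertex $j+1$ carries $e_c\otimes e_c$, and each edge carries a matrix of norm at most one. Every other vertex carries a tensor
$$\mathbb E\,\overline{\Delta_l}\otimes\Delta_{l'}=\mathbb E\,\bar w_lw_{l'}z^{\otimes4}-\overline{(I-D_l)}\otimes(I-D_{l'}). \tag{4.3}$$
View (4.3) as a linear map from its edges with lower neighbours to its edges with higher neighbours. Processing the vertices in increasing order shows that the contraction is at most the product of the norms of these maps. The four edges split three against one at a turn, and two against two elsewhere. The two edges of the increasing path are always on opposite sides.

Consider a two-against-two split. For any matrix $P$,
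$$\mathbb E\omega|z^TPz|^2\le\mathbb E\omega|z|^2|Pz|^2\le Lp\|P\|_F^2 .$$
So the first term of (4.3) has norm at most $Lp$. The second has norm at most $2$.

Now consider a turn. Let $|u|=1$ and let $z'$ be an independent copy of $z$. Using symmetry and
$$2|u^Tz||u^Tz'|\le|u^Tz|^2\frac{|z'|}{|z|}+|u^Tz'|^2\frac{|z|}{|z'|},$$
we obtain
$$\begin{aligned}\|\mathbb E\bar w_lw_{l'}(u^Tz)z^{\otimes3}\|_F^2&\le\mathbb E\,\omega(z)\omega(z')|u^Tz||u^Tz'||z^Tz'|^3\\&\le\mathbb E\omega|z|^2|u^Tz|^2\cdot\sup_{|u'|=1}\mathbb E\omega|z||u'^Tz|^3\le L^2p^{2-(r-1)/2}.\end{aligned}$$
The last step is Cauchy–Schwarz and Lemma 2. The second term of (4.3) has norm at most $2\sqrt p$. Hence each vertex contributes at most $3L\bar p$, and a turn gains a further factor $\bar p^{-(r-1)/4}\le n^{-(r-1)/8}$.

Let $b_0=16/(r-1)$. If $\pi$ has $b\ge b_0$ turns, then
$$|g_\pi|\le p(3L\bar p)^jn^{-2b/b_0}\le(3L\bar p)^j2^{-jb/(2b_0)},$$
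because $p\le n$ and $n\ge2^{j/2}$. A permutation is determined by assigning each label to one of its monotone runs, so at most $(b+1)^j$ permutations have $b$ turns. Consequently
$$\sum_\pi|g_\pi|\le(3L\bar p)^j\Big[(b_0+1)^{j+1}+\Big(\sum_{b\ge0}(b+1)2^{-b/(2b_0)}\Big)^j\Big].\qquad∎$$

Under the conditions of Theorem 1 we have $L\le10^8A^{2/(q-2)}$. An absolute $c_0$ therefore ensures both $\rho_N\le\eta$ and the hypothesis of Lemma 1. Under the conditions of Theorem 3, $\rho_N$ and $\rho_{M_0}$ tend to zero.

Expanding $Y_l=D_l+\Delta_l$ gives $U_k=\sum_{S\subseteq\{1,\dots,k\}}U_{k,S}$, where $S$ marks the positions of the factors $\Delta_l$. Define
$$m_l(\zeta)=D_{l-1}\cdots D_1m,\qquad\Lambda_l=\sup_{|\zeta|=R_-}\big\|\mathbb E|w_l|^2|m_l^Tz|^2zz^T\big\| .$$
Let $|\zeta|=R_-$, and let the sample size $M$ satisfy $\rho_M\le\eta$. For nonempty $S$ with $j=|S|$ and $l=\min S$,
$$\|U_kv\|_{L_2}\le|v|,\qquad\|U_{k,S}v\|_{L_2}\le\sqrt{kLp/M}\,\eta^{k-1}|v|, \tag{4.4}$$
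$$\|m^TU_{k,S}v\|_{L_2}\le\sqrt{j\Lambda_l/M}\;\rho_M^{j-1}\eta^{k-l+1-j}|v| . \tag{4.5}$$
The first bound is Lemma 4 summed over $S$. For the second, single out the last random factor in Lemma 3 and apply Lemma 4 to the rest. For (4.5), single out the first random factor instead. The bounds (4.4) also hold for the transposed matrices.

### 4.2 Proof of Theorem 1

For a polynomial $F=\sum_tF_t\zeta^t$, Cauchy's estimates give
$$|\mathcal TF|\lesssim R_-^{-J}\langle|F|\rangle_-,\qquad|\mathcal TF-F(1)|\lesssim R_+^{-J}\langle|F|\rangle_+,\qquad\sum_t|F_t|\lesssim\langle|F|\rangle_+. \tag{4.6}$$
Write $\sum_kU_k=W+V_1+V_2$, collecting the terms $U_{k,S}$ with $|S|=0$, $|S|=1$ and $|S|\ge2$ respectively. Put $V=V_1+V_2$ and $\delta_i=\hat m_i-m$, so that $\operatorname{cov}\delta_i\preceq2I/N$. Then
$$\hat F=m^TWm+(\hat m_1^TW\hat m_2-m^TWm)+(\delta_1^TV\hat m_2+m^TV\delta_2)+m^TV_1m+m^TV_2m .$$
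We treat the five terms in turn. Steps (i)–(iv) hold for every $q\in(2,4)$ and all $B_l$ satisfying (3.1).

**(i)** By Lemma 2, $\|W\|\lesssim1$ on $|\zeta|=R_+$, and $\|W(1)-\Gamma^{-1}\|\lesssim R_+^{-J}+\eta^K$. By (4.6) and (4.1), $|\mathcal T(m^TWm)-\theta|\lesssim\psi_0$.

**(ii)** The matrix $\mathcal TW$ has bounded norm and is independent of $\delta_1,\delta_2$. The second term therefore contributes $O(\sqrt{\tau/n}+\sqrt p/n)$ in $L_2$.

**(iii)** On $|\zeta|=R_-$, summing (4.4) gives $\|Vv\|_{L_2}+\|V^Tv\|_{L_2}\lesssim\sqrt{p/n}\,|v|$. Also $\mathbb E|\hat m_2|^2\lesssim\sigma^2$. By independence, the third term has $L_2$ norm $O(\sigma^2/\sqrt n)$ on this circle. By (4.6) and (4.1), it contributes $O(\psi_0)$.

**(iv)** We have $\mathcal T(m^TV_1m)=-N^{-1}\sum_i\{h(z_i)-\mathbb Eh\}$, where
$$h(z)=\sum_{l\le k\le K}\mathcal T\big[w_l(z)\,(m_l^Tz)\,(z^TD_{l+1}\cdots D_km)\big].$$
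Multiplication by $w_l(z)$ only shifts or deletes coefficients. The third bound in (4.6), together with (4.2), gives $\|h\|_{L_r}\lesssim\tau\sum_kk\eta^{k-1}\lesssim\tau$. By Fact B, this term contributes $O(\tau n^{-\beta})$.

**(v)** By (4.6) and (4.1), it remains to prove
$$\|m^TV_2m\|_{L_2}\lesssim\sigma^2/\sqrt n\qquad\text{on }|\zeta|=R_- . \tag{4.7}$$
For $|S|\ge2$, apply Lemma 3 to the first and last random factors. Centering cannot increase a second moment, so
$$\mathbb E|m^TU_{k,S}m|^2\lesssim\frac{k^2\eta^{2(k-2)}\tau^2}{N^2}\,\mathcal I,\qquad\mathcal I=\mathbb E\,\omega(z)\omega(z')|u^Tz|^2|z^TQz'|^2|v^Tz'|^2 .$$
Here $u,v$ are fixed unit vectors and $z,z',Q$ are independent. By Lemma 4, $\mathbb E|Qb|^2\le|b|^2$ and $\mathbb E|Q^Tb|^2\le|b|^2$ for all $b$.

Put $s=|z|^2/Lp$ and $t=|u^Tz|^2/s$, and define $s',t'$ likewise from $z',v$. By symmetry it suffices to treat the region $t\le t'$. There
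$$\omega(z)|u^Tz|^2\le2|u^Tz|^{2(r-1)}t^{2-r}\le2|u^Tz|^{2(r-1)}t'^{\,2-r}.$$
Integrate over $z$ using (4.2), and then over $Q$. The region contributes at most
$$2a\,\mathbb E\,\omega(z')t'^{\,2-r}|z'|^2|v^Tz'|^2\le4aLp\;\mathbb E\,s'^{\,2r-3}\big(|v^Tz'|^2\big)^{3-r}.$$
For $q\ge3$, the two exponents are nonnegative and sum to $r$. Hölder's inequality and (4.2) bound the last expectation by $a$. Thus $\mathcal I\lesssim p$. Summing over $S$ and $k$ gives $\|m^TV_2m\|_{L_2}\lesssim\tau\sqrt p/n$, which implies (4.7). ∎

### 4.3 Proof of Theorem 3

The matrices (3.3) satisfy (3.1) and are independent of the main sample. Steps (i)–(iv) apply conditionally on them, so only (4.7) needs proof. The $\Lambda_l$ are now random. We first bound $\Lambda=\sum_l\mathbb E\Lambda_l$, which is finite because $w_l$ vanishes outside a fixed bounded set.

Condition on $B_1,\dots,B_{l-1}$ and fix $z\in\mathbb R^p$. On one block,
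$$(\hat u_g-m_l)^Tz=(\hat m-m)^TU_{l-1}z+\sum_{S\ne\emptyset}m^TU_{l-1,S}z .$$
By (4.4), (4.5) and Cauchy–Schwarz,
$$\mathbb E\langle|(\hat u_g-m_l)^Tz|^2\rangle_-\le v_l|z|^2,\qquad v_l=\frac C{M_0}\Big(1+\sum_{i<l}\Lambda_i\Big).$$
By Markov's inequality, each block has error at most $2v_l|z|^2$ with probability at least $1/2$. So, except with probability $2^{-4K}\le n^{-4}$,
$$\langle|m_l^Tz|^2\rangle_-\le2z^T\hat P_lz+4v_l|z|^2\le L(2\operatorname{tr}\hat P_l+4pv_l)\,z^TB_lz . \tag{4.8}$$

Let $\mathcal Z$ be the set of $z$ at which (4.8) fails. By Fubini's theorem, its expected mass under the law of $z$ is at most $n^{-4}$. Where $w_l\neq0$ we have $|z|^2\le2^{J+1}Lp\lesssim n^2$. Hence $\mathcal Z$ contributes $O(\tau)$ to $\mathbb E\Lambda_l$.

The polynomial $m_l^Tz$ has degree less than $K^2$, so $|m_l^Tz|^2\le K^2\langle|m_l^Tz|^2\rangle_-$ on the circle. Also $|w_l|^2z^TB_lz\le2(z^TB_lz)^{r-1}$ by Lemma 2. Combining these with (4.8) and (4.2) off $\mathcal Z$ gives
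$$\mathbb E\Lambda_l\lesssim K^2(\mathbb E\operatorname{tr}\hat P_l+p\,\mathbb Ev_l)+\tau .$$
By (4.4), $\mathbb E\operatorname{tr}\hat P_l\lesssim K(\tau+p/M_0)\lesssim K^3\sigma^2$. Summing over $l$,
$$\Lambda\lesssim K^6\sigma^2+K^5(p/n)\Lambda .$$
Since $K^5p/n\to0$, we get $\Lambda\lesssim K^6\sigma^2$.

Finally, apply (4.5) to the main sample. Every term of $V_2$ has $j\ge2$ and so carries a factor $\rho_N$. Therefore
$$\mathbb E|m^TV_2m|^2\lesssim\frac{\rho_N^2\tau}n\,\mathbb E\Big(\sum_l\sqrt{\Lambda_l}\Big)^2\lesssim\frac{K^7\bar p}n\cdot\frac{\sigma^4}n\lesssim\frac{\sigma^4}n .\qquad∎$$

### 4.4 Proof of Theorem 2

Let $v$ be uniform on $\{\pm p^{-1/2}\}^p$. Each comparison below is turned into a risk bound by Fact C.

The Gaussian terms are known (Fan, Weng and Zhou, 2019, Proposition 4), and we recall the argument. For $\tau'=\tau\wedge(\sqrt p/n)$, compare $N(0,I)$ with $N(\sqrt{\tau'}v,I)$. The samples satisfy $1+\chi^2=\cosh^p(n\tau'/p)\le e^{1/2}$. Next, for fixed $v$, compare the means $\sqrt\tau v$ and $(\sqrt\tau-n^{-1/2})_+v$. The Kullback–Leibler divergence is at most $1/2$. These comparisons give the lower bounds $\tau\wedge(\sqrt p/n)$ and $\tau\wedge\sqrt{\tau/n}$.

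It remains to obtain $\psi_0$ when $\tau>\sqrt p/n$. Put $\nu=(1+p/(n\tau))^2\le4p$ and $\epsilon=\nu/(100n)\le0.04$. Then $\psi_0\asymp\tau\epsilon^\beta$.

**(i) $\tau<p/n$.** For $h\in\{0,1/2\}$, let $x$ have the law
$$(1-\epsilon)N(\sqrt\tau v,I)+\epsilon N\big(0,\epsilon^{-1/r}(I+hvv^T)\big). \tag{4.9}$$
Then $I\preceq\Sigma\preceq3I$, and $\mathbb E|u^T(x-\mu)|^q\le8(1+3+27/4)\le A$ for unit $u$. The functional equals
$$\theta_h=\frac{(1-\epsilon)^2\tau}{1-\epsilon+\epsilon(1-\epsilon)\tau+(1+h)\epsilon^\beta}\le\tau,$$
so $\theta_0-\theta_{1/2}\gtrsim\tau\epsilon^\beta$.

Reveal the component labels, and add draws from the first component until there are $n$ of them. This can only increase the total variation distance. The labels and these $n$ draws have the same law under both hypotheses. Let $v',v''$ be independent draws from the posterior of $v$ given them, and put $o=v'^Tv''$. The number $n_1\sim\mathrm{Bin}(n,\epsilon)$ of remaining observations is independent of $o$. A Gaussian integral gives
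$$1+\chi^2=\mathbb E(1-o^2/4)^{-n_1/2}\le\mathbb E\exp(n\epsilon o^2).$$

Let $t^2=n\tau/p<1$. The posterior is a product measure, so $po$ is a sum of $p$ independent signs. Their common mean is
$$\bar o=\mathbb E\tanh^2(t\xi)\le2t^2,\qquad\xi\sim N(t,1).$$
Since $\nu\le4t^{-4}\wedge4p$, we have $n\epsilon o^2\le0.32+0.08\,p(o-\bar o)^2$. By Hoeffding's lemma, $\sqrt p(o-\bar o)$ is sub-Gaussian with variance proxy one. Hence $1+\chi^2\le e^{0.32}(0.84)^{-1/2}<2$.

**(ii) $\tau\ge p/n$.** Fix $v$ and centre both components of (4.9) at $\sqrt\tau v$. The bounds on $\Sigma$, the moments and the separation hold as before. Now $\nu\le4$, so the two samples are within total variation $n\epsilon\le0.04$. ∎

### 4.5 Proof of Theorem 4

#### 4.5.1 Upper bound

For $0<\epsilon\le q-3$, integrating the tail bound gives $\mathcal W_q(A,\tau)\subseteq\mathcal P_{q-\epsilon}(5A/\epsilon,\tau)$. Moreover,
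$$(5A/\epsilon)^{2/(q-\epsilon-2)}\le75A^2\epsilon^{-1/(r-1)}.$$
So Theorem 1 applies with $\epsilon=C\gamma^{r-1}$, for a suitable $C=C(A)$, provided this is at most $q-3$. It gives risk $O(n^{-1+2/(q-\epsilon)})=o(n^{-\beta+\epsilon})$. For the remaining $\gamma$, enlarge $c_3$ until the claimed exponent is positive. ∎

#### 4.5.2 Lower bound

We use randomly rotated hypotheses, as do Verzelen and Gassiat (2018) and Kong and Valiant (2018). In this subsection, implied constants may also depend on $\gamma$ and $\tau$.

**The laws.** For a small $c=c(q)\le1/128$, put
$$\epsilon=(c\gamma)^r,\qquad\alpha=\epsilon^\beta/8,\qquad k=\lceil2/\alpha\rceil .$$
An observation has level $\ell\in\{1,\dots,k\}$ with probability $\epsilon_\ell=\epsilon2^{-\ell r}$, and its scale is then $\xi_\ell=\epsilon_\ell^{-1/r}$. Otherwise it has level $0$ and scale $\xi_0=1$. Note that $\epsilon_\ell\xi_\ell=8\alpha R_+^{-\ell}$. We take $c$ so small that these numbers sum to at most one.

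Let $j_0=\lceil2\log_2n\rceil$. Let $J\asymp\log n$ be an integer chosen below, and put $G=kj_0+J+1$. Let $\zeta_1,\dots,\zeta_G$ be the $G$th roots of unity. For $u\in[0,1]$, define
$$b_t=\frac\tau G(1+u\operatorname{Re}\zeta_t^J),\qquad h_\ell(\zeta)=\tfrac14(\zeta^\ell+\zeta^{-\ell})\mathbf 1\{\ell\ge1\}.$$
Given its level $\ell$, an observation has independent Gaussian coordinates:

- for $t\le G$, coordinate $t$ has mean $\sqrt{b_t}$ and variance $\xi_\ell(1-h_\ell(\zeta_t))$;
- coordinate $G+t$ has mean zero and the same variance as coordinate $t$;
- all other coordinates are $N(0,\xi_\ell)$.

Finally, rotate all observations by one Haar orthogonal matrix.

For each rotation, $I\preceq\Sigma\preceq3I$ and $\theta\le\sum_tb_t=\tau$. The absolute value of a standardized marginal is stochastically dominated by $\sqrt{2\xi_\ell}\,|g|$, with $g\sim N(0,1)$. Its $q$th moment is thus at most $12(k+1)\le c_2\gamma^{1-r}$. Since $\sum_{\ell\ge1}\epsilon_\ell\mathbf 1\{\epsilon_\ell<s\}\le2s$ for all $s>0$, its tail at $t$ is at most $3\,\mathbb E(2g^2/t^2)^r\le36t^{-q}$. The laws therefore belong to the class in part (a).

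**Separation.** Let $\bar\xi\le2$ be the mean scale. The values of $\theta$ at $u=1$ and $u=0$ differ by
$$\frac\tau G\sum_t\frac{\operatorname{Re}\zeta_t^J}{\bar\xi-\sum_{\ell\ge1}\epsilon_\ell\xi_\ell h_\ell(\zeta_t)} .$$
Expand the reciprocal as a geometric series. All its Laurent coefficients are nonnegative, so we obtain a lower bound by keeping only products of positive powers with total degree $J$. The difference is at least $\frac\tau2R_+^{-J}a_J$, where $a_J$ is the coefficient of $s^J$ in $(1-\alpha\sum_{\ell=1}^ks^\ell)^{-1}$.

These coefficients are positive and satisfy $a_J=\alpha\sum_{\ell=1}^ka_{J-\ell}$ for $J\ge k$. The choice of $k$ gives $\alpha\sum_{\ell=1}^k(1+\alpha/2)^{-\ell}\ge1$. By induction $a_J\gtrsim(1+\alpha/2)^J$, and so
$$\theta_{u=1}-\theta_{u=0}\gtrsim\{2^{1-r}(1+\alpha/2)\}^J. \tag{4.10}$$

**Reduction to a Gram matrix.** Reveal the levels $\ell_1,\dots,\ell_n$. With probability tending to one, each level $\ell\ge1$ occurs at most $2n\epsilon_\ell$ times. Fix such levels, and divide observation $i$ by $\sqrt{\xi_{\ell_i}}$.

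Let $X$ be the resulting $n\times p$ matrix before rotation. Put $e=(\xi_{\ell_i}^{-1/2})_{i\le n}$, $H(\zeta)=\operatorname{diag}(h_{\ell_i}(\zeta))$ and $H_t=H(\zeta_t)$. The columns of $X$ are independent. Their laws are $N(\sqrt{b_t}e,I-H_t)$, $N(0,I-H_t)$ and, for the last $p-2G$ columns, $N(0,I_n)$. Given $X$, the law of the rotated data depends only on $XX^T$. So it suffices to compare the laws $\mathsf Q_u$ of $XX^T$ at $u=0$ and $u=1$.

For $T\succ0$, let $\Phi_u(T)=\mathbb E\exp(-\frac12\operatorname{tr}TXX^T)$ and $Z=(T^{-1}+I)^{-1}$. The Gaussian Laplace transform gives
$$\partial_u\log\Phi_u(T)=-\frac\tau{2G}\sum_t\operatorname{Re}(\zeta_t^J)\,e^T(Z^{-1}-H_t)^{-1}e,$$
and
$$(Z^{-1}-H_t)^{-1}=\sum_{j<j_0}(ZH_t)^jZ+(ZH_t)^{j_0}(Z^{-1}-H_t)^{-1}.$$

Tilt the law of $X$ by $\exp(-\frac12\operatorname{tr}TXX^T)$. The columns stay independent. For a standard column $g$, the matrix $\Xi=I-gg^T$ has tilted mean $Z$. For column $G+t$, denoted $g'$, put $C=I-H_t$ and $\Xi'_t=C^{-1}-C^{-1}g'g'^TC^{-1}$. By the Woodbury identity, $\Xi'_t$ has tilted mean $(Z^{-1}-H_t)^{-1}$.

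With U-averages taken over the standard columns, define
$$S_j(\zeta;b)=\mathbb U[e^T\Xi_1H(\zeta)\Xi_2\cdots H(\zeta)\Xi_{j+1}b],$$
$$S=-\frac\tau{2G}\sum_t\operatorname{Re}(\zeta_t^J)\Big[\sum_{j<j_0}S_j(\zeta_t;e)+S_{j_0-1}(\zeta_t;H_t\Xi_t'e)\Big].$$
Then $\partial_u\Phi_u(T)=\mathbb E[S\exp(-\frac12\operatorname{tr}TXX^T)]$. The variable $S$ does not involve $T$, and its law does not depend on $u$. Integrate over $u$ and use the uniqueness of Laplace transforms of finite signed measures. This gives
$$\operatorname{TV}(\mathsf Q_0,\mathsf Q_1)\le\mathbb E|S|. \tag{4.11}$$

**The size of $S$.** Let $R^2=2^r/(1+\alpha/2)>1$. On $|\zeta|=1$ and on $|\zeta|=R$, we have $\|H\|\le R^k$. Since $\epsilon/\alpha=8c\gamma$, for large $n$ we also have
$$\|H\|_F^2\le\frac{n\epsilon}2\sum_{\ell\ge1}(1+\alpha/2)^{-\ell}=\frac{n\epsilon}\alpha\le\frac p8 .$$
We claim that on these circles, for $j<j_0$ and large $n$,
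$$\mathbb E|S_j(\zeta;b)|^2\le8(j+1)4^{-j}|e|^2|b|^2/p . \tag{4.12}$$

We have $\mathbb E\Xi=0$ and $\mathbb E\,\Xi_{st}\Xi_{s't'}=\delta_{ss'}\delta_{tt'}+\delta_{st'}\delta_{ts'}$. The second moment is therefore $1/(p-2G)_{j+1}$ times a sum over oriented matchings of the factors $\Xi$ in two copies of the product. In each matching, the $2j$ links $H,\bar H$ form two open strings and some loops of even length. If there are $j-d$ loops, the term is at most
$$|e|^2|b|^2(p/8)^{j-d}R^{2kd}.$$
At least $j-2d$ of these loops have length two. Along such a loop, the partner and orientation of one factor determine those of the next. So the matching is fixed by a set of at most $2d$ remaining links, together with the partner and orientation of the first factor and of the factor after each of those links. This leaves at most $(2j+2)^{4d+1}$ matchings. Since $j=O(\log n)$, the sum over $d$ is at most twice its first term. Together with $(p-2G)_{j+1}\ge(p/2)^{j+1}$, this proves (4.12).

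Because $G>kj_0+J$, the sum over $t$ extracts exactly the coefficient of $\zeta^J$ from the symmetric Laurent polynomial $S_j(\zeta;e)$. By Cauchy's estimate on $|\zeta|=R$, these terms contribute $O(\sqrt nR^{-J})$ to $\mathbb E|S|$. For the last term of $S$, the vector $H_t\Xi_t'e$ is independent of the standard columns and has second moment $O(n^2)$. By (4.12), that term contributes $O(n\sqrt{j_0}\,2^{-j_0})=o(1)$.

**Conclusion.** By (4.11), we can choose $J=\log n/\log R^2+O(1)$ so that the total variation distance between the two mixtures is at most $1/2$. Put $\lambda=\log_2(1+\alpha/2)$. By (4.10) and Fact C, the risk is $\gtrsim n^{-\beta'}$, where
$$\beta'=\frac{r-1-\lambda}{r-\lambda}\le\beta-\frac\lambda{r^2}.$$
Since $\alpha=(c\gamma)^{r-1}/8$, part (a) follows. ∎

### 4.6 Reference material

**Fact A** (symmetrization, contraction and bounded differences; Boucheron, Lugosi and Massart, 2013). Let $d_1,\dots,d_N$ be i.i.d. random vectors, and let $\phi:\mathbb R\to[0,L]$ be $\kappa$-Lipschitz with $\phi(0)=0$. Put $Z=\sup_{u\in E}|N^{-1}\sum_i\phi(u^Td_i)-\mathbb E\phi(u^Td)|$. With independent random signs $\varepsilon_i$,
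$$\mathbb EZ\le4\kappa\,\mathbb E\sup_{u\in E}\Big|\frac1N\sum_i\varepsilon_iu^Td_i\Big|,\qquad\mathbb P(Z>\mathbb EZ+t)\le e^{-2Nt^2/L^2}.$$

**Fact B** (von Bahr and Esseen, 1965). For independent centred $X_i$ and $1\le r\le2$, $\mathbb E|\sum_iX_i|^r\le2\sum_i\mathbb E|X_i|^r$.

**Fact C** (Le Cam's method; see Tsybakov, 2009, Chapter 2). Suppose $\theta$ equals $\theta_0$ and $\theta_1$ almost surely under two priors, and the marginal laws of the data are within total variation $1/2$. Then the minimax risk is at least $|\theta_1-\theta_0|/4$. The total variation condition holds if $\chi^2\le1$ or if the Kullback–Leibler divergence is at most $1/2$.

## References

Abdalla, P. and Zhivotovskiy, N. (2022). Covariance estimation: optimal dimension-free guarantees for adversarial corruption and heavy tails. arXiv:2205.08494.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

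Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

Cont, R. (2001). Empirical properties of asset returns: stylized facts and statistical issues. *Quant. Finance* 1.

Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.* 44.

El Karoui, N. (2010). High-dimensionality effects in the Markowitz problem and other quadratic programs with linear constraints: risk underestimation. *Ann. Statist.* 38.

Fan, J., Weng, H. and Zhou, Y. (2019). Optimal estimation of functionals of high-dimensional mean and covariance matrix. arXiv:1908.07460.

Gopikrishnan, P., Meyer, M., Amaral, L. A. N. and Stanley, H. E. (1998). Inverse cubic law for the distribution of stock price variations. *Eur. Phys. J. B* 3.

Hong, S., Li, W. and Pan, G. (2026). High-dimensional precision matrix quadratic forms: estimation framework for $p>n$. arXiv:2601.03815.

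Koltchinskii, V. (2021). Asymptotically efficient estimation of smooth functionals of covariance operators. *J. Eur. Math. Soc.* 23.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

Mingo, J. A. and Speicher, R. (2012). Sharp bounds for sums associated to graphs of matrices. *J. Funct. Anal.* 262.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

Robins, J., Li, L., Mukherjee, R., Tchetgen Tchetgen, E. and van der Vaart, A. (2017). Minimax estimation of a functional on a structured high-dimensional model. *Ann. Statist.* 45.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

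Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* 24.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36.
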